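\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\DeclareMathOperator*{\maximize}{maximize}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bK}{\bm{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Slack-Optimal Frank-Wolfe Algorithm.\\ Analysis and Applications to Exact SVM Training}
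\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frank-Wolfe (FW) methods train a non-linear Support Vector Machine (SVM) on $m$ examples to accuracy $\varepsilon$ with $\cO(m/\varepsilon)$ kernel evaluations. Practical solvers try to spend less on the examples that lie far from the margin, either by sampling them or by discarding them.

We determine, up to logarithmic factors, how much can be saved. We give a randomized FW method that estimates each entry of the gradient with its own precision, and that occasionally steps towards a doubtful vertex instead of examining it more closely.

An example with slack $\sigma$ at the optimum costs the method about $1/\sigma$ kernel evaluations, against $1/\sigma^2$ for safe screening rules. The method works for every positive semi-definite kernel and does not know the slacks. It can return an exact solution, with a bound that involves no condition number and requires no strict complementarity.

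We prove a matching lower bound for every distribution of the slacks. We also determine the complexity of algorithms that never err, and find that it can be polynomially larger. For instance, with $\sqrt m$ support vectors and evenly spread slacks, exact training takes $\tO(m)$ kernel evaluations. Certifying the answer can take order $m^{5/4}$, and one evaluation of the gradient at the solution takes order $m^{3/2}$.
\end{abstract}

\section{Introduction}

We study how many entries of a matrix $\bK$ must be read in order to solve
\begin{equation}\label{eq:problem}
\maximize_{\ba\in S}\;\; g(\ba)=\mathbf b^T\ba-\tfrac12\,\ba^T\bK\ba,\qquad
S:=\Big\{\ba\in\mathbb R^m:\ \sum\nolimits_i\alpha_i=1,\ \alpha_i\ge0\Big\}.
\end{equation}
Here $\bK$ is positive semi-definite and scaled so that $K_{ii}\le1$. The vector $\mathbf b$ is given explicitly. Reading one entry of $\bK$ is called a \emph{kernel evaluation}.

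The case $\mathbf b=0$ is the minimum norm problem, and the case $b_i=K_{ii}/2$ is the Minimum Enclosing Ball (MEB) problem \cite{clarkson,gartner,yildirim}.

\paragraph{FW Methods and Focus of this Paper}
An iteration of the FW method \cite{fw} finds the largest entry of the gradient and moves towards the corresponding vertex of $S$. It needs one new column of $\bK$, and $\cO(1/\varepsilon)$ iterations give accuracy $\varepsilon$ \cite{clarkson,jaggi}. Much work has gone into reducing the number of iterations. Away steps, and the SWAP steps of Allende, Frandi, \~Nanculef and Sartori \cite{swap}, lead to linear rates whose constants depend on the conditioning of the problem \cite{lacoste,garbermeshi,garber20}. In these analyses every iteration is charged for all $m$ examples, although most examples may be irrelevant to the solution. Our subject is the amount of work that each example really requires.

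\paragraph{Applications to SVM Learning}
The $L_2$-SVM with examples $(\bx_i,y_i)$, kernel $k$ and regularization parameter $C$ is problem (\ref{eq:problem}) with $\mathbf b=0$ and $\bK$ proportional to
\begin{equation}\label{eq:svm}
y_iy_j\,k(\bx_i,\bx_j)+y_iy_j+\delta_{ij}/C ;
\end{equation}
see \cite{cvm,swap}. Two devices are commonly used to avoid reading whole columns. The \emph{probabilistic speedup} \cite{smola,cvm} looks for the ascent vertex in a small random sample. As pointed out in \cite{swap}, its chance of finding a good vertex depends on the sample size, and the sub-linear algorithms with a guarantee \cite{chw} cover only particular kernels. \emph{Shrinking} \cite{joachims} discards the examples that appear to be far from the margin. Its rigorous form, \emph{safe screening} \cite{elim,ogawa,fercoq,gupta}, discards an example once it is provably not a support vector.

Let $\sigma_i\ge0$ be the slack of example $i$ in the optimality conditions. Combined with safe screening, the FW method needs
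\begin{equation}\label{eq:screen}
\cO\Big(m+\sum\nolimits_i\min\{1/\varepsilon,\ 1/\sigma_i^2\}\Big)
\end{equation}
kernel evaluations. This is the best bound in terms of the slacks that we know of for a general kernel.

\paragraph{Contributions}
Let $s$ be the number of zero slacks. Let $h\ge s$ be the largest integer such that $h$ examples have slack at most $1/h$. For $\varepsilon\in[0,1]$ put $h_\varepsilon=\min\{h,1/\varepsilon\}$ and
\begin{equation}\label{eq:H}
H_\varepsilon=m+\sum_{i=1}^m\min\Big\{h_\varepsilon,\frac1{\sigma_i}\Big\},\qquad
Z=\sum_{i=1}^m\min\Big\{s,\frac1{\sigma_i^2}\Big\}.
\end{equation}
We prove three results.
\begin{enumerate}
\item A new FW method, called SIEVE, reaches a primal-dual gap $\varepsilon$ with $\tO(H_\varepsilon)$ kernel evaluations, with high probability and on every instance (Theorem \ref{thm:main}). The value $\varepsilon=0$ is allowed, and gives an exact solution.
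\item For every prescribed list of slacks, any randomized algorithm needs $\Omega(H_\varepsilon/\log^2m)$ evaluations on some instance with essentially these slacks (Theorem \ref{thm:lower}).
\item For exact algorithms that never err, the corresponding complexity is $H_0+Z$, up to logarithmic factors (Theorem \ref{thm:safe}).
\end{enumerate}
Suppose for example that $s=\sqrt m$ and that, for $i>s$, the $i$-th smallest slack is proportional to $i/m$. Then $H_0=\Theta(m\log m)$ and $Z=\Theta(m^{5/4})$. Computing the gradient at the solution takes order $ms=m^{3/2}$ evaluations, a cost often regarded as unavoidable in SVM training \cite{bottou}. Thus there is a probabilistic speedup that is rigorous for all kernels, and no safe rule can match it.

\paragraph{Organization}
Section 2 introduces the slacks and explains the obstacle to improving (\ref{eq:screen}). Section 3 describes the method and Section 4 analyzes it. Section 5 relates it to earlier techniques. Section 6 contains the lower bounds, and Section 7 concludes. The construction of the gradient estimates is given in the Appendix.

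\paragraph{Notation}
We assume $m\ge2$, write $[m]=\{1,\dots,m\}$, and set $1/0=\infty$. The vertices of $S$ are $\be_1,\dots,\be_m$, and $S_\cI$ is the face spanned by $\cI\subseteq[m]$. We fix vectors $\bz_i$ with $K_{ij}=\ip{\bz_i}{\bz_j}$ and write $\bz(\ba)=\sum_i\alpha_i\bz_i$. They are used only in the analysis. The symbol $\tO$ hides a fixed power of $\log m$ and nothing else. Arithmetic is exact, and no entry of $\bK$ is evaluated twice.

\section{Frank-Wolfe Methods and Slacks}

\subsection{Optimality Measures}

Let $\ba^*$ be an optimal solution. For $\ba,\bu\in S$ define
\[
\Delta^p(\ba)=g(\ba^*)-g(\ba),\qquad
D(\bu;\ba)=\max_i\nabla g(\ba)_i-\bu^T\nabla g(\ba),\qquad
\Delta^d(\ba)=D(\ba;\ba).
\]
The quantity $D(\bu;\ba)$ measures how much worse $\bu$ is than the best ascent vertex. The primal-dual gap $\Delta^d$ is the stopping criterion used in \cite{swap}. Concavity gives $\Delta^p\le\Delta^d$. The function $\Delta^d$ is convex, being a maximum of affine functions plus $\ba^T\bK\ba$. Since $\|\bz_i\|\le1$, we also have
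\begin{equation}\label{eq:lip}
\|\nabla g(\ba)-\nabla g(\ba')\|_\infty\le\|\bz(\ba)-\bz(\ba')\|\le\|\ba-\ba'\|_1 .
\end{equation}

\subsection{Slacks and Coresets}

All optimal solutions have the same image $\bz^*=\bz(\ba^*)$, and hence the same gradient.

\begin{definition}
The \emph{slack} of index $i$ is $\sigma_i=D(\be_i;\ba^*)$. A set $\cI\subseteq[m]$ is an \emph{exact coreset} if it contains every index of slack zero.
\end{definition}

For an SVM example outside the margin, $\sigma_i$ is proportional to its distance from the margin in feature space. For an MEB of radius $R$, it is $(R^2-\|\bz_i-\bz^*\|^2)/2$. Optimal solutions are supported on indices of slack zero. Maximizing $g$ on the face of an exact coreset therefore solves (\ref{eq:problem}). Expanding $g$ around $\ba^*$ gives
\begin{equation}\label{eq:identity}
\Delta^p(\ba)=\sum\nolimits_i\alpha_i\sigma_i+\tfrac12\|\bz(\ba)-\bz^*\|^2 .
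\end{equation}

We will use two facts about $h$. By its maximality, all but at most $h$ indices have slack larger than $1/(h+1)$. Moreover, each of the $h$ smallest slacks contributes $h_\varepsilon$ to the first sum in (\ref{eq:H}), so
\begin{equation}\label{eq:hsquare}
h_\varepsilon^2\le H_\varepsilon .
\end{equation}

\subsection{Screening and its Limits}

After $k$ FW iterations, (\ref{eq:identity}) locates $\bz^*$ within distance $\cO(1/\sqrt k)$. By (\ref{eq:lip}), index $i$ can be discarded once $k$ exceeds a multiple of $1/\sigma_i^2$. This gives (\ref{eq:screen}).

If $\ba^*$ were known, discrepancy methods would estimate $\nabla g(\ba^*)_i$ within $\sigma_i/2$ from only $\tO(1/\sigma_i)$ entries. But $\ba^*$ is not known. Until iteration $1/\sigma_i^2$, the argument above allows index $i$ to look like the ascent vertex, and so to demand a much more precise estimate. Many indices may do this, together or in turn. The next section shows how to prevent it.

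\section{The SIEVE Method}

\subsection{Main Construction}

The method keeps an active set $\cI$, all the entries $K_{ij}$ with $i,j\in\cI$, an iterate $\ba\in S_\cI$, and a \emph{mass} $t\ge1$. Every step has the form
\[
\textsc{Step}(\bu,\lambda):\qquad \ba'=(1-\lambda)\ba+\lambda\bu,\qquad t'=t/(1-\lambda).
\]
Equivalently, $t'\ba'=t\ba+\mu\bu$, where $\mu=t'-t=\lambda t'$ is the mass added. We write $\ba_k,t_k,\lambda_k,\mu_k$ for the values produced by the $k$-th step, and $\bar\ba=\sum_{k\ge1}\mu_k\ba_k/(t-1)$ for the weighted average of the iterates.

Each index $i\notin\cI$ has a \emph{width} $\omega_i\in\{1,\frac12,\frac14,\dots\}$ and an estimate $\gamma_i$ of its gradient entry. We call the estimates \emph{valid} if, whenever they are used,
\[
|\gamma_i-\nabla g(\ba)_i|\le\omega_i\qquad\text{for all }i\notin\cI .
\]
When some inactive index might be the ascent vertex, the most promising one \emph{challenges} the active set. The usual response would be to halve its width. With a small probability we instead \emph{admit} it and step towards it, although it may be a poor vertex. When there is no challenge, we take a \emph{face step} towards a point $\bu\in S_\cI$ that satisfies
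\begin{equation}\label{eq:face}
\max_{i\in\cI}\nabla g(\ba')_i-\bu^T\nabla g(\ba')\le 1/t' ,
\end{equation}
where $\ba'$ and $t'$ are the values after the step. The whole procedure is Algorithm \ref{alg:sieve}.

\begin{algorithm}[ht]
\caption{The SIEVE method for problem (\ref{eq:problem}), with tolerance $\varepsilon\in[0,1]$.\label{alg:sieve}}
Choose $i_0\in\argmax_i b_i$. Set $\cI=\{i_0\}$, $\ba=\be_{i_0}$, $t=1$, $W=0$.\\
Set $\omega_i=1$ for all $i$, and $\nu(\omega)=0$ for all widths $\omega$.\\
\While{true}{
Set $B=1+3W+4\ln t$.\\
\lIf{$\varepsilon(t-1)\ge B(1+\ln t)$}{\Return $\bar\ba$\label{line:approx}}
Compute $\theta=\max_{i\in\cI}\nabla g(\ba)_i$ and update the estimates (Lemma \ref{lem:estimates}).\\
\uIf{$\gamma_j+2\omega_j>\theta$ for some $j\notin\cI$}{
Take $j\notin\cI$ maximizing $\gamma_j+2\omega_j$, set $\omega=\omega_j$, and add $1$ to $\nu(\omega)$ (\emph{challenge}).\\
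With probability $\min\{1,1/(\omega\,\nu(\omega))\}$, add $j$ to $\cI$, add $\omega$ to $W$, and perform \textsc{Step}$(\be_j,1/(t+1))$ (\emph{admission}).\\
Otherwise set $\omega_j=\omega/2$ (\emph{refinement}).
}
\uElseIf{$t>32B|\cI|^2$}{\Return a maximizer of $g$ on $S_\cI$.\label{line:exact}}
\Else{
Set $\lambda=1/(8|\cI|)$, find $\bu\in S_\cI$ satisfying (\ref{eq:face}), and perform \textsc{Step}$(\bu,\lambda)$ (\emph{face step}).
}
}
\end{algorithm}

The admission probability is chosen to balance two effects.
\begin{enumerate}
\item An admission at width $\omega$ uses a vertex that is suboptimal by $\cO(\omega)$. There are only $\tO(1/\omega)$ such admissions, so the rate $\Delta^p=\tO(1/t)$ is preserved.
\item Every admitted index keeps a weight of at least $1/t$. By (\ref{eq:identity}), the slacks of the admitted indices then sum to $\tO(1)$. These indices include a random sample of the challengers at each width. Hence most challengers at width $\omega$ have slack $\tO(\omega)$, unless there are very few of them.
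\end{enumerate}
In this way the convergence of the method itself forces high precision to be spent mainly on indices of small slack.

\subsection{Notes on the Implementation}

The following properties do not depend on the validity of the estimates.

\begin{lemma}\label{lem:basic}
Algorithm \ref{alg:sieve} stops after $\cO(|\cI|\log m)$ steps, where $\cI$ is the final active set. At all times:
\begin{enumerate}
\item[(a)] if $\nu(\omega)>1/\omega$ then $|\cI|>1/\omega$, and consequently $\omega_i\ge1/(2|\cI|)$ for all $i$;
\item[(b)] $t\alpha_i\ge1$ for all $i\in\cI$, and $\sum_k\lambda_k\le\ln t$;
\item[(c)] $t\le37B|\cI|^2+|\cI|$, and $\ln t=\cO(\log m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first $1/\omega$ challengers at width $\omega$ are all admitted, and only later ones can be refined. This proves (a).

An admission adds $1$ to one coordinate of $t\ba$, and no step decreases any coordinate of $t\ba$. Also $\lambda_k\le\ln(t_k/t_{k-1})$. This proves (b).

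Just after a face step we have $t\le\frac87\cdot32B|\cI|^2$. Each admission adds $1$ to $t$, and $B$ and $|\cI|$ never decrease. This gives the first claim in (c). Since $W\le m$, it implies $t=\cO(m^3)$.

Each face step has $\lambda\ge1/(8|\cI|)$, so by (b) there are $\cO(|\cI|\log m)$ of them. There are $|\cI|-1$ admissions, and by (a) finitely many refinements.
\end{proof}

By (a), at most $\log_2m+2$ widths occur. By (b) and (c), the path of the iterates has $\ell_1$-length $\cO(\log m)$. This is what makes the estimates cheap.

\begin{lemma}\label{lem:estimates}
The estimates can be maintained so that, with probability at least $1-m^{-2}/2$, they are valid and have the following cost. Over the whole run, an index whose last width is $\omega$ needs $\cO(\omega^{-1}\log^4m)$ kernel evaluations and arithmetic operations. The work shared by all indices takes $\tO(|\cI|^3)$ operations and uses only the entries $K_{ij}$ with $i,j\in\cI$.
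\end{lemma}

The proof is in the Appendix.

Face steps need no new kernel evaluations. The left side of (\ref{eq:face}) is the primal-dual gap of the function $\bu\mapsto g((1-\lambda)\ba+\lambda\bu)/\lambda$ on $S_\cI$. The Hessian of this function is $-\lambda\bK$. The standard FW method therefore achieves (\ref{eq:face}) in $\cO(1+\lambda t')=\cO(1+\mu)$ iterations \cite[Theorem 2]{jaggi}. Each of them takes $\cO(|\cI|)$ operations.

\section{Convergence Analysis of the SIEVE Method}

We first prove that the method converges and that both stopping conditions are correct. We then count the refinements. No assumption on $\bK$ is made beyond those in (\ref{eq:problem}).

\subsection{Global Convergence}

\begin{proposition}\label{prop:conv}
Suppose the estimates are valid. Then at all times
\begin{equation}\label{eq:conv}
\Delta^p(\ba)\le\frac Bt,\qquad \sum_{i\in\cI}\sigma_i\le B,
\end{equation}
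and, if $t>1$, also $\Delta^d(\bar\ba)\le B(1+\ln t)/(t-1)$.
\end{proposition}

\begin{proof}
Consider one step. We have $t(\ba-\ba')=\mu(\ba'-\bu)$, so concavity gives
\[
t\big(g(\ba)-g(\ba')\big)\le\mu\,\nabla g(\ba')^T(\ba'-\bu)=\mu\big(D(\bu;\ba')-\Delta^d(\ba')\big).
\]
Rearranging,
\begin{equation}\label{eq:step}
t'\Delta^p(\ba')+\mu\big(\Delta^d(\ba')-\Delta^p(\ba')\big)\le t\Delta^p(\ba)+\mu D(\bu;\ba').
\end{equation}
We bound the last term. By (\ref{eq:lip}), the step changes each gradient entry by at most $2\lambda$.

Suppose $j$ is admitted at width $\omega$. By the choice of $j$, every entry of $\nabla g(\ba)$, active or not, is at most $\gamma_j+2\omega\le\nabla g(\ba)_j+3\omega$. Since $\mu=1$, we get $\mu D(\be_j;\ba')\le3\omega+4\lambda$.

Suppose instead that there is no challenge. By Lemma \ref{lem:basic}(a),
\begin{equation}\label{eq:quiet}
\nabla g(\ba)_i\le\gamma_i+\omega_i\le\theta-\omega_i\le\theta-\frac1{2|\cI|}\qquad\text{for all }i\notin\cI .
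\end{equation}
A face step has $4\lambda=1/(2|\cI|)$. The largest entry of $\nabla g(\ba')$ is therefore still attained in $\cI$, and (\ref{eq:face}) gives $\mu D(\bu;\ba')\le\mu/t'=\lambda$.

At the start $\Delta^p(\be_{i_0})\le\frac12$, because $g\le\max_ib_i$ on $S$. Summing (\ref{eq:step}) and using Lemma \ref{lem:basic}(b),
\begin{equation}\label{eq:sum}
t\Delta^p(\ba)+\sum\nolimits_k\mu_k\big(\Delta^d(\ba_k)-\Delta^p(\ba_k)\big)\le\tfrac12+3W+4\ln t\le B .
\end{equation}
All terms on the left are non-negative, so $\Delta^p(\ba)\le B/t$. By Lemma \ref{lem:basic}(b) and (\ref{eq:identity}),
\[
\sum\nolimits_{i\in\cI}\sigma_i\le t\sum\nolimits_i\alpha_i\sigma_i\le t\Delta^p(\ba)\le B .
\]
Finally, $B$ never decreases, so $\mu_k\Delta^p(\ba_k)\le B\lambda_k$. Then (\ref{eq:sum}) gives $\sum_k\mu_k\Delta^d(\ba_k)\le B(1+\ln t)$. The last claim follows from the convexity of $\Delta^d$.
\end{proof}

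\subsection{Identification of an Exact Coreset}

\begin{proposition}\label{prop:correct}
Suppose the estimates are valid. If Algorithm \ref{alg:sieve} stops at line \ref{line:approx}, then $\Delta^d(\bar\ba)\le\varepsilon$. If it stops at line \ref{line:exact}, then $\cI$ is an exact coreset and the output is optimal.
\end{proposition}

\begin{proof}
The first claim follows from Proposition \ref{prop:conv}. At line \ref{line:exact}, (\ref{eq:identity}) and (\ref{eq:conv}) give
\[
\|\bz(\ba)-\bz^*\|\le\sqrt{2B/t}<\frac1{4|\cI|}.
\]
By (\ref{eq:lip}), some active entry of $\nabla g(\ba^*)$ exceeds $\theta-1/(4|\cI|)$. By (\ref{eq:lip}) and (\ref{eq:quiet}), every inactive entry is smaller than this number. So every inactive index has positive slack.
\end{proof}

\subsection{Kernel Evaluation Bounds}

In the next lemma $\cI$, $B$, $t$, $\nu(\omega)$ and $\omega_i$ denote final values. An admitted index keeps the width it had when it was admitted.

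\begin{lemma}\label{lem:count}
Outside an event of probability at most $m^{-2}/2$, validity of the estimates implies
\[
B=\cO(\log^2m),\qquad|\cI|=\cO(h_\varepsilon\log^3m),\qquad\sum_{i=1}^m\frac1{\omega_i}=\cO(H_\varepsilon\log^4m).
\]
\end{lemma}

\begin{proof}
Fix a width $\omega$, and let $j_1,j_2,\dots$ be the successive challengers at this width. They are distinct, so there are at most $m$ of them. Let $X_n$ be the indicator of the admission of $j_n$. Given everything that precedes its coin, including $j_n$, it has mean $p_n=\min\{1,1/(\omega n)\}$. Put $\tau_n=\min\{1,\sigma_{j_n}\}$ and $r=6\ln m$.

On $[0,1]$ we have $e^x-1\le2x$ and $1-e^{-x}\ge x/2$. The conditional expectations therefore satisfy
\[
\mathbb E\,e^{\omega X_n}\le e^{2/n},\qquad\mathbb E\,e^{-\tau_nX_n}\le e^{-p_n\tau_n/2}.
\]
Apply the maximal inequality to the two resulting non-negative supermartingales. Except with probability $2e^{-r}$,
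\begin{equation}\label{eq:coins}
\omega\sum\nolimits_nX_n\le2(1+\ln m)+r,\qquad
\sum\nolimits_np_n\tau_n\le2\sum\nolimits_nX_n\tau_n+2r .
\end{equation}
A union bound shows that (\ref{eq:coins}) holds for all widths, except with probability $m^{-2}/2$. Assume that it does, and that the estimates are valid.

Summing the first inequality over the widths gives $W=\cO(\log^2m)$. Hence $B=\cO(\log^2m)$.

All but at most $h$ slacks exceed $1/(h+1)$, so (\ref{eq:conv}) gives $|\cI|\le h+B(h+1)$. Moreover, $|\cI|\le t$ at all times, and the test of line \ref{line:approx} failed before the last admission. Hence $|\cI|\le2+B(1+\ln t)/\varepsilon$. Together these give $|\cI|\le R_1h_\varepsilon$ with $R_1=\cO(\log^3m)$.

Now take a width $\omega$ with $\nu:=\nu(\omega)>1/\omega$. Then $p_n\ge1/(\omega\nu)$ for all $n\le\nu$. Also $\sum_nX_n\tau_n\le\sum_{i\in\cI}\sigma_i\le B$. The second inequality in (\ref{eq:coins}) therefore gives
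\[
\frac1\nu\sum_{n\le\nu}\tau_n\le R_2\,\omega,\qquad R_2=2B+2r .
\]
So at least $\nu/2$ of the challengers $j$ satisfy $\min\{1,\sigma_j\}\le2R_2\omega$. By Lemma \ref{lem:basic}(a) we also have $1/\omega\le R_1h_\varepsilon$. For each of these challengers, then,
\[
\frac1\omega\le\max\{R_1,2R_2\}\Big(1+\min\Big\{h_\varepsilon,\frac1{\sigma_j}\Big\}\Big).
\]
Summing over them yields $\nu(\omega)/\omega=\cO(H_\varepsilon\log^3m)$.

An index with last width $\omega/2$ was refined at width $\omega$, which requires $\nu(\omega)>1/\omega$. Therefore
\[
\sum_i\frac1{\omega_i}\le m+\sum_{\omega:\ \nu(\omega)>1/\omega}\frac{2\nu(\omega)}\omega=\cO(H_\varepsilon\log^4m).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
For every instance of (\ref{eq:problem}) and every $\varepsilon\in[0,1]$, the following holds with probability at least $1-m^{-2}$.
\begin{enumerate}
\item[(i)] Algorithm \ref{alg:sieve} returns a point of $S$ with primal-dual gap at most $\varepsilon$ and with $\tO(h_\varepsilon)$ non-zero coordinates. For $\varepsilon=0$, this point is optimal.
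\item[(ii)] It makes $\cO(H_\varepsilon\log^8m)$ kernel evaluations.
\item[(iii)] It makes $\tO(H_\varepsilon+h_\varepsilon^3)$ further operations, and solves at most one explicit convex quadratic program, in $\tO(h_\varepsilon)$ variables.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume the events of Lemmas \ref{lem:estimates} and \ref{lem:count}. Part (i) follows from Proposition \ref{prop:correct} and the bound on $|\cI|$.

The estimates cost $\cO(\log^4m\sum_i1/\omega_i)=\cO(H_\varepsilon\log^8m)$ evaluations. The entries within $\cI$ cost $|\cI|^2=\cO(H_\varepsilon\log^6m)$, by (\ref{eq:hsquare}). This proves (ii).

For (iii), keep the numbers $\gamma_i+2\omega_i$ in a priority queue. This multiplies the cost of the estimates by $\cO(\log m)$. Recomputing the active gradient entries after each of the $\tO(|\cI|)$ steps takes $\tO(|\cI|^3)$ operations in total. The face steps need $\cO(\sum_k(1+\mu_k))$ inner iterations of cost $\cO(|\cI|)$. This sum is $\tO(|\cI|^2)$ by Lemma \ref{lem:basic}(c). The quadratic program is that of line \ref{line:exact}.
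\end{proof}

\begin{remark}
Suppose the examples have bounded density near the margin, in the sense that at most $s+\rho mx$ slacks are at most $x$, for every $x\ge0$. Then $h\le s+\sqrt{\rho m}$, and the $i$-th smallest slack is at least $(i-s)/(\rho m)$. Exact training therefore takes $\tO((1+\rho)m+s^2)$ kernel evaluations. For fixed $\rho$ and $s\le\sqrt m$, this is polylogarithmic per example.
\end{remark}

\section{Relation of SIEVE to Screening, Bandit Methods and Other Results}

\paragraph{Complementarity and Screening}
Slacks are known to control the number of iterations of FW methods. The smallest positive slack governs active set identification \cite{bomze} and dimension-independent linear rates \cite{garber20}. Garber \cite{garber25} allows a face of any dimension together with a bound on the slacks outside it, a trade-off similar to the one that defines $h$. These results count calls to a gradient or linear optimization oracle. Safe screening \cite{elim,ogawa,fercoq,gupta} also reduces the cost of each call. A solver that uses only safe rules never errs, so Theorem \ref{thm:safe} below applies to it.

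\paragraph{Adaptive Sampling}
Refining the most optimistic confidence interval is the standard approach to best-arm identification. It has been used to compute medoids at a cost of inverse squared gaps \cite{medoids}. Intervals for gradient entries appear in FW methods \cite{berthet} and in coordinate descent \cite{stich}. Uniform subsampling of the vertices is analyzed in \cite{kerdreux}.

The admission rule is the new element of SIEVE. Its probabilities resemble those of reservoir sampling \cite{vitter}. Reading a convergence bound as a bound on the slacks of the chosen indices is akin to the self-bounding argument of Zimmert and Seldin for bandits \cite{zimmert}.

\paragraph{Discrepancy}
The Appendix combines known tools. Discrepancy gives kernel coresets of size inversely proportional to the error \cite{phillips,karnin}. We use the self-balancing walk of Alweiss, Liu and Sawhney \cite{als}, which was applied to kernels by Dwivedi and Mackey \cite{thinning}, together with digit-by-digit rounding \cite{lsv}. Maintaining a matrix-vector product along a short path by dyadic differences follows \cite{cjjs}.

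\paragraph{Kernel Query Complexity}
Worst-case lower bounds on kernel evaluations are known for regularized risk minimization \cite{cesa}, and for ridge regression and $k$-means \cite{fwy}. The proof of Theorem \ref{thm:lower} borrows from these works the idea of assigning the examples to random clusters. It adds a planted optimal pair, and a geometry in which the slacks can be prescribed.

\section{Lower Bounds}

A \emph{profile} is a sequence $0=d_1=d_2\le d_3\le\dots\le d_m\le1/16$. In this section, $s$, $h_\varepsilon$, $H_\varepsilon(d)$ and $Z(d)$ are defined from a profile as they were from the slacks. They can only decrease when the profile increases. Two zeros are required because otherwise the solution is a vertex, which can be found from the diagonal of $\bK$.

All hard instances below have $\mathbf b=0$ and a positive definite $\bK$ with unit diagonal. They are thus minimum norm problems, and also MEB problems up to an additive constant. A large enough multiple of such a matrix has the form (\ref{eq:svm}), for any labels and any $C$, with a suitable positive semi-definite kernel.

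\subsection{Randomized Algorithms}

\begin{theorem}\label{thm:lower}
Let $m$ exceed an absolute constant, let $d$ be a profile, and let $0\le\varepsilon\le10^{-3}$. There is a distribution over instances whose slacks satisfy, after a permutation,
\[
d_i\le\sigma_i\le8\max\{d_i,1/h_\varepsilon\}\qquad\text{for all }i,
\]
with the following property. If an algorithm, with probability at least $2/3$, finds $\ba\in S$ with $\Delta^p(\ba)\le\varepsilon$ within $Q$ kernel evaluations, then $Q=\Omega(H_\varepsilon(d)/\log^2m)$.
\end{theorem}

\begin{proof}
\emph{Choice of a scale.} Write $H=H_\varepsilon(d)$ and $u_l=2^l/h_\varepsilon$ for $l\ge0$. Assign each $i\ge3$ to the class of the smallest $l$ with $d_i\le u_l$. There are $\cO(\log m)$ classes. Each term $\min\{h_\varepsilon,1/d_i\}$ is at least $1$, and in class $l$ it is at most $2/u_l$. The indices $1$ and $2$ contribute $2h_\varepsilon\le2\sqrt H$. So some class, of size $n$ and with $u=u_l$, satisfies $n/u=\Omega(H/\log m)$. Since $u^2H\ge1$ by (\ref{eq:hsquare}),
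\begin{equation}\label{eq:scale}
\min\{n/u,\ n^2\}=\Omega(H/\log^2m).
\end{equation}
In particular $N:=n+2\ge48$ for large $m$. Put
\[
\delta=2\min\{4u,1/16\},\qquad k=\lfloor1/(4\delta)\rfloor+1,\qquad a=\tfrac12+2\delta .
\]
Then $\delta/2\ge4\varepsilon$, $k\ge\max\{3,1/(32u)\}$ and $a\le3/4$.

\emph{The instances.} Call the chosen class, together with the indices $1$ and $2$, the \emph{core}. Let $\bff_0,\dots,\bff_3$ be orthonormal. Let $\mathbf p_1,\dots,\mathbf p_k$ be unit vectors orthogonal to them, with pairwise inner products $-1/(k-1)$. To \emph{pad} a vector means to bring its norm to $1$ by adding a component in a new orthogonal direction.

Give the core indices independent uniform labels $\ell_i\in[k]$. Independently, choose two core indices uniformly at random and call them \emph{planted}. The other core indices are \emph{decoys}. For $i$ in the core let $\bz_i=(\bff_0+\bx_i)/\sqrt2$, where
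\[
\bx_i=\begin{cases}
\frac12\bff_1\pm\frac{\sqrt3}2\bff_2&\text{for the two planted indices},\\[2pt]
a\bff_1+\sqrt{2\delta a(k-1)}\;\mathbf p_{\ell_i},\ \text{padded},&\text{for a decoy}.
\end{cases}
\]
Padding is possible because $a^2+2\delta a(k-1)\le\frac9{16}+\frac38<1$. For $i$ outside the core, let $\bz_i$ be $\sqrt2(\frac58+d_i)\bff_0+\frac15\bff_3$, padded. Its squared norm before padding is at most $\frac{121}{128}+\frac1{25}<1$.

Let $\bz^*=(\bff_0+\frac12\bff_1)/\sqrt2$ be the midpoint of the planted vectors. Then $\|\bz^*\|^2=\frac58$. The difference $\ip{\bz_i}{\bz^*}-\frac58$ equals $0$ for a planted index, $\delta/2$ for a decoy, and $d_i$ outside the core. So $\bz^*$ is optimal, these numbers are the slacks, and they satisfy the stated inequalities.

Suppose $\Delta^p(\ba)\le\varepsilon$. By (\ref{eq:identity}), the decoys have total weight at most $2\varepsilon/\delta\le\frac14$. By the same identity, applied to the component along $\bff_3$, the weight outside the core is at most $\sqrt{50\varepsilon}\le\frac14$. Hence some planted index has weight at least $\frac14$.

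\emph{What an evaluation reveals.} Diagonal entries, and entries involving an index outside the core, do not depend on the random choices. Two decoys with different labels have $\ip{\bx_i}{\bx_j}=a^2-2\delta a=a/2$. A decoy and a planted index also have $\ip{\bx_i}{\bx_j}=a/2$.

By fixing its random seed, we may assume that the algorithm is deterministic and stops after $Q$ evaluations. Run it on the \emph{null} instance, which has the same labels but in which all $N$ core indices are decoys. Call an evaluation between two distinct core indices a \emph{test}, and call it \emph{positive} if their labels agree. Let $G$ be the set of indices involved in a positive test. We claim that
\begin{equation}\label{eq:G}
\mathbb E|G|\le8Q/k .
\end{equation}
At most $4Q/k$ indices take part in $k/2$ or more tests. Now consider a test involving an index $i$ that has had fewer than $k/2$ earlier tests, none of them positive. Given the earlier answers and all other labels, $\ell_i$ is uniform on more than $k/2$ values. The test is therefore positive with probability at most $2/k$. Summing over both indices of every test proves (\ref{eq:G}).

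The run on the actual instance coincides with the null run, unless $G$ contains a planted index or the null run tests the planted pair. If the runs coincide, success requires a planted index among the at most four indices of weight at least $\frac14$ in the null output. The planted pair is independent of the null run, so
\[
\frac23\le\frac{2\,\mathbb E|G|}N+\frac Q{\binom N2}+\frac8N\le\frac{16Q}{kN}+\frac{4Q}{N^2}+\frac16 .
\]
Thus $Q\ge\min\{kN,N^2\}/40$, and (\ref{eq:scale}) completes the proof.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:lower} show that $H_\varepsilon(d)$ is, up to logarithmic factors, the complexity of the class of instances whose sorted slacks are at least $d$. For $d=0$ this is $m\min\{m,1/\varepsilon\}$. So the classical FW bound cannot be improved by more than logarithmic factors without reference to the instance.

\subsection{Algorithms that Never Err}

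Call an algorithm \emph{safe} if it returns an optimal solution for every instance and every outcome of its random choices.

\begin{theorem}\label{thm:safe}
There is a safe algorithm whose expected number of kernel evaluations is $\tO(H_0)+\cO(Z)$ on every instance. Conversely, for every profile $d$ with $s\ge8$ zeros, there is an instance with slacks exactly $d$ on which every run of every safe algorithm makes at least $Z(d)/300$ evaluations.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Run Algorithm \ref{alg:sieve} with $\varepsilon=0$. Let $\hat\ba$ be its output, $\hat s$ the size of its support, and $\hat\theta=\hat\ba^T\nabla g(\hat\ba)$. For each power of two $k<\hat s$, choose $\bb_k\in S_\cI$ with at most $k$ non-zero coordinates and $\|\bz(\bb_k)-\bz(\hat\ba)\|\le1/\sqrt k$. Such a point exists, because the average of $k$ independent vertices drawn from $\hat\ba$ has mean squared error at most $1/k$. Finding it needs only entries that are already known.

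For each $i$, try $k=1,2,4,\dots$ until $\nabla g(\bb_k)_i+1/\sqrt k\le\hat\theta$. By (\ref{eq:lip}), this proves $\nabla g(\hat\ba)_i\le\hat\theta$. If no $k<\hat s$ works, compute $\nabla g(\hat\ba)_i$ exactly. If all entries are at most $\hat\theta$, return $\hat\ba$, which is then optimal. Otherwise read all of $\bK$ and solve the problem directly.

On the event of Theorem \ref{thm:main}, $\hat\ba$ is optimal and $\hat s\le s$. The test for $i$ then succeeds once $k\ge4/\sigma_i^2$, so the checks cost $\cO(m+Z)$. The complementary event has probability at most $m^{-2}$ and costs at most $m^2$.

\emph{Lower bound.} Let $\bff_0,\dots,\bff_m$ be orthonormal and put $\bz_i=a_i\bff_0+r_i\bff_i$, where $r_i=\sqrt{1-a_i^2}$ and
\[
a_i=\frac1{\sqrt2}\quad(i\le s),\qquad a_i=\frac{1+1/s+2d_i}{\sqrt2}\quad(i>s).
\]
Then $a_i^2\le\frac{25}{32}$ and $r_i^2\ge\frac7{32}$, so $\bK$ is positive definite. The unique solution $\ba^*$ is uniform on $[s]$, and the slacks are $d$. Fix a run of a safe algorithm on this instance. Let $P_i$ be the set of $j\ne i$ for which $K_{ij}$ or $K_{ji}$ was read.

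Every entry $K_{ij}$ with $i<j\le s$ was read. Otherwise a small symmetric change of it would keep $\bK$ positive definite, leave the run unchanged, and make $\ba^*$ non-optimal. Hence $|P_i|\ge s-1$ for $i\le s$.

Now let $i>s$, and suppose that $|P_i|\le\min\{s/2,\,1/(150d_i^2)\}$. Replace $\bz_i$ by
\[
\bz_i'=(a_i-3d_i)\bff_0+3d_i\sum_{j\in P_i}\frac{a_j}{r_j}\bff_j,\quad\text{padded}.
\]
The squared norm before padding is at most $\frac{25}{32}+\frac9{150}\cdot\frac{25}7<1$. We have $\ip{\bz_i'}{\bz_j}=a_ia_j=K_{ij}$ for all $j\in P_i$, so the run is unchanged and returns $\ba^*$. However,
\[
\ip{\bz_i'}{\bz^*}-\|\bz^*\|^2=d_i-\frac{3d_i}{\sqrt2}\Big(1-\frac{|P_i\cap[s]|}s\Big)\le d_i-\frac{3d_i}{2\sqrt2}<0 .
\]
So $\ba^*$ is not optimal for the new instance, a contradiction.

Thus $|P_i|\ge\min\{s,1/d_i^2\}/150$ for all $i$. The number of evaluations is at least $\frac12\sum_i|P_i|\ge Z(d)/300$.
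\end{proof}

By Markov's inequality, Theorem \ref{thm:lower} also bounds the expected cost of safe algorithms. When $s<8$ we have $Z\le8H_0$. For every profile $d$, the safe complexity of the class of instances whose sorted slacks are at least $d$ is therefore $H_0(d)+Z(d)$, up to logarithmic factors.

\section{Conclusions}

We have characterized the number of kernel evaluations needed to solve problem (\ref{eq:problem}) in terms of the slacks at its solution. Up to logarithmic factors and the caps in (\ref{eq:H}), an example with slack $\sigma$ costs $1/\sigma$ when a small probability of failure is allowed, and $1/\sigma^2$ when the answer must be certified. The first cost is attained by a FW method that sometimes takes a deliberately inexact step.

The results have limits. The lower bounds concern algorithms that use the kernel only through its values, and the hardest matrix with given slacks. A particular matrix, such as one of low rank, may be easier. When a constant fraction of the examples are support vectors, $H_0$ is of order $m^2$ and nothing is saved in exact training. Finally, we have not optimized the logarithmic factors and we report no experiments, so the practical value of the admission rule remains to be tested.

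\appendix
\section{Technical Results}

We prove Lemma \ref{lem:estimates}. The first lemma is a form of the result of \cite{als}; see also \cite{thinning}. We include its short proof.

\subsection{Balancing and Rounding}

Let $\bx_1,\dots,\bx_n$ have norm at most $1$, let $c\ge1$, and put $\bs_0=0$. At stage $k$, \emph{abort} if $|\ip{\bs_{k-1}}{\bx_k}|>c$. Otherwise draw $\xi_k\in\{-1,1\}$ with mean $-\ip{\bs_{k-1}}{\bx_k}/c$, and set $\bs_k=\bs_{k-1}+\xi_k\bx_k$. This walk uses only the inner products of the $\bx_k$, and takes $\cO(n^2)$ operations.

\begin{lemma}\label{lem:walk}
Fix $p$ vectors $\by$ of norm at most $1$. With probability at least $1-2(n+p)e^{-c/2}$, the walk does not abort and $|\ip{\bs_n}{\by}|\le c$ for each of them.
\end{lemma}

\begin{proof}
Let $A_k$ be the indicator that the first $k$ stages do not abort. We show by induction that
\[
\mathbb E\big[A_ke^{\ip{\bs_k}{\by}}\big]\le e^{c\|\by\|^2/2}\qquad\text{for every vector }\by .
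\]
This is clear for $k=0$. For the inductive step, put $a=\ip{\bx_k}{\by}$ and $\by'=\by-(a/c)\bx_k$. Hoeffding's lemma, applied to $\xi_k$, gives
\[
\mathbb E\big[A_ke^{\ip{\bs_k}{\by}}\big]\le e^{a^2/2}\,\mathbb E\big[A_{k-1}e^{\ip{\bs_{k-1}}{\by'}}\big]\le e^{(a^2+c\|\by'\|^2)/2}.
\]
Since $c\ge1$, we have $\|\by'\|^2\le\|\by\|^2-a^2/c$, which completes the induction.

For $\|\by\|\le1$, Markov's inequality now bounds the probability that $A_k=1$ and $|\ip{\bs_k}{\by}|>c$ by $2e^{-c/2}$. Apply this with $\by=\bx_{k+1}$ for each $k<n$, and with the $p$ given vectors for $k=n$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $\bv\in\mathbb R^m$ be supported in $\cI$, and let $\eta>0$. Using only the entries of $\bK$ within $\cI$ and $\cO(|\cI|^2\log m)$ operations, one can find $\tilde\bv$ such that, with probability $1-m^{-\kappa}$,
\[
\|\bK(\bv-\tilde\bv)\|_\infty\le\eta
\]
and $\tilde\bv$ has $\cO((1+\|\bv\|_1/\eta)\log m)$ non-zero coordinates. Here $\kappa$ is any prescribed constant.
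\end{lemma}

\begin{proof}
Let $c$ be a large multiple of $\ln m$, and put $q=\eta/(1+2c)$ and $L=\lceil\log_2m\rceil$. We keep the signs of the $v_i$ and modify their absolute values. First round these down to multiples of $q2^{-L}$. This changes $\bv$ by at most $q$ in $\ell_1$-norm.

Then make one pass for each $l=L,\dots,1$. In pass $l$, take the indices whose absolute value is an odd multiple of $q2^{-l}$. Run the walk on their vectors $\bx_i=(\operatorname{sign}(v_i)\bz_i,\,1)/\sqrt2$, and add $\xi_iq2^{-l}$ to their absolute values. All values remain non-negative and become multiples of $q2^{-l+1}$. If a walk aborts, return $0$.

Apply Lemma \ref{lem:walk} with the test vectors $(\bz_j,0)$ for $j\in[m]$, and $(0,1)$. With the required probability, no walk aborts, and pass $l$ changes each entry of $\bK\bv$, as well as $\|\bv\|_1$, by at most $2cq2^{-l}$. The total error is then at most $q+2cq=\eta$. The result consists of multiples of $q$ and has $\ell_1$-norm at most $\|\bv\|_1+2cq$. So it has at most $\|\bv\|_1/q+2c$ non-zero coordinates.
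\end{proof}

\subsection{Maintenance of the Estimates}

\begin{proof}[Proof of Lemma \ref{lem:estimates}]
For each width $\omega\ge1/(2m)$ we keep a list of checkpoints. It starts with $\bb_0=0$ and $\bb_1=\be_{i_0}$. The current iterate is appended whenever its $\ell_1$-distance from the last checkpoint exceeds $\omega/2$. By Lemma \ref{lem:basic},
\[
\sum\nolimits_k\|\bb_k-\bb_{k-1}\|_1\le\Lambda:=1+2\ln t=\cO(\log m).
\]
So there are $M\le2\Lambda/\omega=\cO(m\log m)$ checkpoints after $\bb_0$. Fix in advance a bound $J=\cO(\log m)$ on the number of binary digits of $M$.

For $k\ge1$, let $k^-$ be $k$ with its lowest non-zero binary digit set to zero. When $\bb_k$ is created, apply Lemma \ref{lem:round} to $\bv_k=\bb_k-\bb_{k^-}$ with $\eta=\omega/(2J)$, using fresh random bits. Define $\tilde\bb_0=0$ and $\tilde\bb_k=\tilde\bb_{k^-}+\tilde\bv_k$.

Each $\bv_k$ is determined before its random bits are drawn. Lemma \ref{lem:round} therefore applies conditionally on the past, even though the iterates depend on earlier estimates. There are $\cO(m\log^2m)$ calls over all widths. For large $\kappa$, they all succeed with probability at least $1-m^{-2}/2$. Assume that they do.

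The recursion for $\tilde\bb_k$ has at most $J$ terms, so $\|\bK(\bb_k-\tilde\bb_k)\|_\infty\le\omega/2$. For an index $i$ of width $\omega$, set
\[
\gamma_i=b_i-(\bK\tilde\bb_k)_i ,
\]
where $\bb_k$ is the last checkpoint. Since $\|\ba-\bb_k\|_1\le\omega/2$, this estimate is valid.

The intervals $(k^-,k]$ of a given length are disjoint, so $\sum_k\|\bv_k\|_1\le J\Lambda$. The total number of non-zero coordinates of the vectors $\tilde\bv_k$ is therefore
\[
\cO\big((M+J\Lambda/\eta)\log m\big)=\cO(\omega^{-1}\log^4m).
\]
When index $i$ reaches width $\omega$, we compute $(\bK\tilde\bv_k)_i$ and $(\bK\tilde\bb_k)_i$ for all existing checkpoints of that width. We do the same for each new checkpoint for as long as $i$ remains inactive at that width. This costs $\cO(\omega^{-1}\log^4m)$ in all. The costs of the successive widths of $i$ form a geometric series, dominated by the last.

Finally, each step creates at most one checkpoint per width. So Lemma \ref{lem:round} is called $\tO(|\cI|)$ times, for a total of $\tO(|\cI|^3)$ operations.
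\end{proof}

\end{document}
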